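# Beyond the Mean: Optimal Estimation of Reward Densities from the Actions of UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer who sees the arms pulled by a bandit algorithm, but none of its rewards, can estimate the gaps between the mean rewards. We ask whether the observer can also learn the reward *distributions*. For the upper-confidence-bound (UCB) algorithm with at least three arms, one trajectory suffices to estimate every reward density consistently, up to a common translation. The difficulty changes abruptly at the midpoint between an arm's mean and the best mean. For twice differentiable densities and regret of order $L$, the minimax pointwise error is $L^{-2/9}$ above the midpoint. Below the midpoint of a suboptimal arm it is $L^{-2/7}+\sqrt{L/T}$, where $T$ is the horizon. Both rates hold up to logarithmic factors. Below the mean of the best arm, the error has exact order $(\log L)^{-2}$, although this arm is pulled almost all the time.

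## 1 Introduction

Guo, Agrawal, Grover, Muthukumar and Pananjady [8] showed that mean rewards can be estimated from the actions of a low-regret learner. For both successive arm elimination (SAE) and UCB, their estimator extracts one switching time per arm, and it is optimal up to a logarithmic factor.

An SAE trajectory contains nothing besides these times. A UCB trajectory contains far more, because the algorithm leaves each arm and returns to it many times. We study what this pattern reveals. The question matters whenever the observer cares about risk, for example about how often a battery charging protocol leads to early failure.

UCB uses its rewards only through sample means. Nevertheless, its actions reveal whole reward distributions, and they do so unevenly. Let $\mu_i$ be the mean of arm $i$, let $\mu^*$ be the best mean, and put $\zeta_i=(\mu_i+\mu^*)/2$. The optimal error for the density of arm $i$ at a point $y$ is as follows.

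| Regime | Rate $\rho_i(y)$ from actions | Rate if rewards were seen |
|---|---|---|
| (I) any arm, $y>\zeta_i$ | $L^{-2/9}$ | $L^{-2/5}$, or $T^{-2/5}$ for the best arm |
| (II) suboptimal arm, $y<\zeta_i$ | $L^{-2/7}+\sqrt{L/T}$ | $L^{-2/5}$ |
| (III) best arm, $y<\mu^*$ | $(\log L)^{-2}$ | $T^{-2/5}$ |

**Contributions.**

- We prove lower bounds in all three regimes (Theorem 1). They hold even if the observer knows all the means and the distributions of all the other arms.
- We give estimators that attain them (Theorem 2), up to powers of $\log L$ in (I) and (II), and up to a constant in (III).
- We show that more exploration can make estimation harder (Corollary 1), in contrast with the tradeoff for means in [8].

Section 2 states the problem. Sections 3 and 4 give the lower and upper bounds, and the appendices contain the proofs.

**Related work.**

*Inverse bandits.* The closest work is [8], whose observation model we adopt. Other papers treat assistance [1], linear bandits [7], and the evolving beliefs of contextual or randomized learners [10, 14]. Their targets are mean rewards, reward parameters, or beliefs about these. We know of no earlier guarantee for nonparametric estimation of reward distributions from actions.

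*Random walks and inverse problems.* Kwaśnicki [12], settling a conjecture of Chaumont and Doney [2], proved that a random walk which can step upward is determined by the laws of its positive parts. Our estimator in regime (III) makes this quantitative for bounded steps. Regime (I) resembles current status estimation [5], and the exponents $2/7$ and $2/9$ are those of deconvolution of orders one and two [4]. We also borrow the description of index policies by running minima [16], the use of two independent instruments to cancel measurement noise [6], and Lindeberg's replacement method.

## 2 Preliminaries

### 2.1 The demonstrator

There are $K$ arms. The $n$-th pull of arm $j$ returns $X_j(n)$, which has density $p_j$ on $[0,1]$ and mean $\mu_j$. All rewards are independent. In the analysis, arm $1$ is the unique best arm.

Fix $\alpha\in[0,1)$ and put $L=(T^\alpha-1)/\alpha$, with $L=\log T$ when $\alpha=0$. The *index* of arm $j$ after $n$ pulls is
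$$U_j(n)=\bar X_j(n)+C(n),\qquad C(n)=\sqrt{2L/n},$$
where $\bar X_j(n)$ is the sample mean. The demonstrator pulls each arm once and then always pulls the arm with the largest index. This is the UCB algorithm of [8]. Ties have probability zero. A *run* is a maximal stretch of consecutive pulls of one arm after round $K$.

### 2.2 The density estimation problem

The observer knows $L$ and $\mu^*$ and sees the first $T$ actions. The goal is to estimate $p_i(y)$. Let $\mathcal P(B,\gamma)$ be the class of instances in which all gaps are at least $\gamma$, and each $p_j$ is twice continuously differentiable on $[0,1]$ with $p_j,|p_j'|,|p_j''|\le B$.

For the target arm $i$, let $Z_j(n)$ count the pulls of arm $j$ between pulls $n$ and $n+1$ of arm $i$. Write
$$\theta_n=\mu_i+C(n)/2,\qquad x_j(n)=\mu_i+C(n)-\mu_j,\qquad \lambda=\log L .$$
Note that $x_1(n)=2(\theta_n-\zeta_i)$. Throughout, $T$ is large, constants do not depend on $T$, and $\tilde O$ hides powers of $\lambda$.

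## 3 Fundamental Limits on Density Estimation

### 3.1 Information-theoretic lower bound

**Theorem 1** (proof in Appendix B). *Fix $K\ge2$, a vector $\mu\in(0,1)^K$ with a unique largest entry, an arm $i$, and $y\in(0,1)\setminus\{\zeta_i\}$. There are constants $A,B,c,\gamma>0$ with the following property. For all large $T$, the class $\mathcal P(B,\gamma)$ contains two instances with mean vector $\mu$, differing only in arm $i$, such that every estimator satisfies, on at least one of them,*
$$\mathbb E|\hat p_i(y)-p_i(y)|\ \ge\ \begin{cases}\lambda^{-A}\rho_i(y)&\text{in regimes (I) and (II)},\\ c\,\rho_i(y)&\text{in regime (III)}.\end{cases}$$

### 3.2 Two observations

**Why the midpoint appears.** A single pull changes the index according to
$$n\big(U_i(n-1)-U_i(n)\big)=\Theta_n-X_i(n),\qquad \Theta_n=\bar X_i(n-1)+n\big(C(n-1)-C(n)\big)\approx\theta_n. \tag{1}$$
The index falls exactly when the reward is below the threshold $\Theta_n$. This threshold starts above $1$ and slides down towards $\zeta_i$, so it passes every point of regime (I). It never reaches the points below $\zeta_i$. For a suboptimal arm, rewards in that range can instead be measured against the slowly moving index of the best arm. The best arm has no finer index against which to be measured.

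**SAE permits no polynomial rate.** An SAE trajectory is determined by its elimination epochs, which are $O(L)$ with high probability [8]. It therefore takes one of $L^{O(1)}$ values. On any fixed interval, the usual bump construction gives $\exp(c\varepsilon^{-1/2})$ smooth densities with a common mean that are pairwise $\varepsilon$ apart in $L^1$. Telling them apart requires $\varepsilon\gtrsim(\log L)^{-2}$. Thus SAE and UCB are equally informative about means, but not about distributions.

## 4 Optimal Density Estimators

### 4.1 Three procedures

We first estimate the means, much as in [8]. Let $n_j$ be the counts at round $t_0=\lfloor L\lambda\rfloor$, let $\hat\imath$ be the most pulled arm, and put
$$\hat\mu_j=\mu^*-C(n_j)+C(n_{\hat\imath}).$$
Substitution gives $\hat\theta_n$, $\hat x_j(n)$ and $\hat\zeta_i$, and selects the regime. Quantities left undefined by the trajectory are set to zero. Every output is clipped to $[0,B]$.

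**Correlating two other arms.** By (1), the index of arm $i$ is locally a random walk. Let $I(n)/n$ be the fall of its running minimum at pull $n$. The other arms are then pulled until they catch up, so $Z_j(n)$ is a noisy reading of $I(n)$. When $I(n)>0$ the walk starts afresh from its minimum, and this leads to
$$\mathbb E[I(n)I(n+q)]\approx \mathbb E[I(n)]\,G_q(\theta_n),\qquad G_q(z)=\mathbb E\big(z-\bar X_i(q)\big)_+ .$$
The noise has an unknown law, but it cancels if the two readings come from different arms. Choose distinct arms $j,k\ne i$ and define
$$\hat G_q(z)=\frac{\hat x_j(n)^3\,\hat x_k(n)^3}{2\,C(n)^5}\,Z_j(n)Z_k(n+q)\qquad\text{for }\hat\theta_n\le z<\hat\theta_{n-1}. \tag{2}$$
Since $G_1''=p_i$, it remains to differentiate twice.

> **Procedure 1 (regime I).** Let $h=L^{-1/9}$, and let $\phi$ be a smooth even density supported in $[-1,1]$. Return $h^{-3}\int\hat G_1(z)\,\phi''((z-y)/h)\,dz$.

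**Timing the return to an arm.** Late in the trajectory, a low reward on a suboptimal arm triggers many pulls of the best arm. Their number measures that reward.

> **Procedure 2 (regime II).**
> 1. Let $h^2=\max\{L^{-2/7},\,2\sqrt{L/T}\}$.
> 2. Let $\mathcal N$ consist of those $n$ with $\hat x_{\hat\imath}(n)\in[h^2,2h^2]$ for which pull $n$ of arm $i$ begins a run after round $t_0$.
> 3. For $n\in\mathcal N$, let $m$ be the count of $\hat\imath$ at that pull, and put $\hat X(n)=\hat\theta_n-\frac{nC(m)}{2m}Z_{\hat\imath}(n)$.
> 4. Return $\#\{n\in\mathcal N:|\hat X(n)-y|\le h\}\,/\,(2h|\mathcal N|)$.

**Extrapolating from upper tails.** Upper tails of sums of rewards control the Laplace transform at large arguments, and the transform is analytic.

> **Procedure 3 (regime III).**
> 1. Put $\eta=1/(32B)$, $z_0=\mu^*+\eta$ and $\Omega=\lambda/(8q)$. The integer $q$ depends only on $B$ and is fixed in Appendix C.
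> 2. Compute $\hat A(s)=(sq)^2\int_{z_0}^{z_0+1}e^{sq(z-z_0)}\big(\hat G_q(z)-z+\mu^*\big)\,dz$.
> 3. Find a probability measure $\tilde\nu$ on $[\mu^*-1,\mu^*+1]$ whose transform $\tilde\Lambda(s)=\int e^{s(z-z_0)}\tilde\nu(dz)$ satisfies $|\tilde\Lambda(s)^q-\hat A(s)|\le\lambda$ on $[\Omega,2\Omega]$.
> 4. Return $\int\Omega\,\chi(\Omega(y-z))\,\tilde\nu(dz)$. Here $\chi$ is an even Schwartz function of integral one whose Fourier transform is supported in $[-1,1]$.

**Theorem 2** (proof in Appendices C and D). *Let $K\ge3$. Uniformly over instances in $\mathcal P(B,\gamma)$, arms $i$, and points $y\in[\gamma,1-\gamma]$ with $|y-\zeta_i|\ge\gamma$, Procedures 1–3 satisfy*
$$\mathbb E|\hat p_i(y)-p_i(y)|=\begin{cases}\tilde O(\rho_i(y))&\text{in regimes (I) and (II)},\\ O(\rho_i(y))&\text{in regime (III)}.\end{cases}$$
*The bound in regime (II) also holds for $K=2$.*

The procedures do not use $\gamma$. By dominated convergence, $\mathbb E\int_0^1|\hat p_i-p_i|\to0$ for every arm.

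**The role of $\mu^*$.** All three procedures are translation equivariant. An observer who uses a wrong value of $\mu^*$ recovers the same densities, all shifted by one constant. This ambiguity is unavoidable, since a common shift of the rewards does not change the actions.

### 4.2 A consequence: exploration can hurt

**Corollary 1.** *Let $0<\alpha<1$, and let $B$ be large and $\gamma$ small. The minimax error in regime (II) is $T^{-\min\{2\alpha/7,\ (1-\alpha)/2\}}$ up to logarithmic factors. It is smallest at $\alpha=7/11$.*

A demonstrator who explores more draws more rewards from the suboptimal arms. But the best arm is then pulled less often between consecutive draws, so each reward is measured more coarsely.

## 5 Discussion

The switching pattern of UCB reveals whole reward distributions. The part that it reveals least is the lower tail of the arm it finally adopts.

Our upper bounds in regimes (I) and (III) need a third arm, and we do not know whether they hold with two. We also leave open the logarithmic factors in (I) and (II) and the rate at the midpoint itself. The results are asymptotic, and we have not tested the procedures numerically.

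# Appendix

Appendix A collects facts about UCB. Appendix B proves Theorem 1, and Appendices C and D prove Theorem 2. We let the algorithm continue past round $T$ with the same widths. The *state* at a round consists of the counts and indices just before the pull.

## A Preliminary lemmas

Put $M_j(n)=\min_{m\le n}U_j(m)$ and $N_j(u)=\min\{m:U_j(m)<u\}$. Suppose $M_i(n)>M_j(m)$. By count $m$, arm $j$ reaches an index below all of $U_i(1),\dots,U_i(n)$, and it must wait there until arm $i$ has had $n+1$ pulls. So, whenever either pull occurs,
$$\text{pull }n+1\text{ of arm }i\text{ precedes pull }m+1\text{ of arm }j\iff M_i(n)>M_j(m). \tag{3}$$
Hence the actions depend only on the running minima, and
$$Z_j(n)=N_j(M_i(n))-N_j(M_i(n-1)).$$
The same holds from any starting state, with minima taken from that state onward.

Let $\mathcal E$ be the event that the first $L^8$ rewards of each arm lie in $[0,1]$, and that every sum of $s$ consecutive ones is within $10\sqrt{\lambda s}$ of $s\mu_j$. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)=O(L^{-90})$.

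**Lemma 1.** *The following hold on $\mathcal E$.*

*(a) For $n\le L^8$, both $U_j(n)-\mu_j$ and $M_j(n)-\mu_j$ equal $C(n)(1+\tilde O(L^{-1/2}))$. For $n+s\le L^8$,*
$$\tfrac13sC(n)-10\sqrt{\lambda s}\ \le\ (n+s)\big(U_j(n)-U_j(n+s)\big)\ \le\ 2sC(n)+10\sqrt{\lambda s}.$$

*(b) Let $2\le n\le L^7$, $j\ne i$ and $x=x_j(n)\ge L^{-1/3}$. Then $N_j(M_i(n-1))\asymp N_j(M_i(n))\asymp L/x^2$, and $Z_j(n)=O(\lambda(1+x^{-3}))$.*

*(c) At any round where all counts are $\asymp L$, the indices are within $O(\lambda/L)$ of each other.*

*(d) We have $\hat\imath=1$ and $|\hat\mu_j-\mu_j|=\tilde O(L^{-1/2})$.*

*Proof.* (a) Use $|\bar X_j(n)-\mu_j|=\tilde O(L^{-1/2})C(n)$ and the identity
$$(n+s)\big(U_j(n)-U_j(n+s)\big)=\sum_{v=1}^s\big(\bar X_j(n)-X_j(n+v)\big)+\frac{sC(n)\sqrt{n+s}}{\sqrt n+\sqrt{n+s}}. \tag{4}$$

(b) Since $C(n)\le x+1$, part (a) gives $M_i(n-1)-\mu_j\asymp M_i(n)-\mu_j\asymp x$, and hence the first claim. Let $m=N_j(M_i(n-1))$ and $Z_j(n)=s+1\ge2$. By (1),
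$$U_j(m)-U_j(m+s)\le M_i(n-1)-M_i(n)\le(1+C(n))/n.$$
Part (a) now gives $csx-10\sqrt{\lambda s}\lesssim(1+x)^3/x^2$, which bounds $s$.

(c) By (3), the current counts satisfy $M_j(n_j-1)>M_l(n_l)$ for $j\ne l$. A single step is $O(1/L)$, so the running minima agree within $O(1/L)$. By (a), an index exceeds its running minimum by at most $\max_s(10\sqrt{\lambda s}-cs)/n_j=O(\lambda/L)$.

(d) At round $t_0$ the most pulled arm has width $o(1)$. The inequality used in (c) then forces every count to be at least $L$, so the running minima agree within $O(1/L)$. By (a), the numbers $\mu_j+C(n_j)$ agree within $\tilde O(L^{-1/2})$. ∎

Call the history $\mathcal H$ before a given pull *typical* if $\mathbb P(\mathcal E^c\mid\mathcal H)\le L^{-40}$. This fails with probability $O(L^{-50})$. A typical history is compatible with $\mathcal E$, so Lemma 1 applies to it.

We also use Kac's formula [11]. If $Y_s$ is a random walk from $0$ with integrable i.i.d. steps, and $R_s=\max_{0\le v\le s}Y_v$, then
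$$\mathbb E R_s-\mathbb E R_{s-1}=\mathbb E(Y_s)_+/s. \tag{5}$$

## B Proof of Theorem 1

**The two instances.** Choose smooth densities with means $\mu_j$ and compact support in $(0,1)$, the $i$-th being positive at $y$. Convolve them with a centered Gaussian of variance $\sigma^2=c/\lambda$, and call the results $p_j$. For small $c$, each has mass at most $L^{-100}$ outside $[0,1]$. After a translation by $o(1)$, the law $p_j$ conditioned on $[0,1]$ has mean exactly $\mu_j$. These functions are entire and satisfy
$$|p_j(x+\mathrm iv)|\le p_j(x)e^{v^2/2\sigma^2},\qquad |(\log p_j)'|=O(\lambda)\ \text{ on bounded real sets}. \tag{6}$$

Let $w$ lie between $L^{-1/4}$ and a small constant. Put $J=[y-2w,y+2w]$, $k=\lceil30\lambda\rceil$ and $\omega=18k/w$. As in [9, Chapter 1], let $b$ be the indicator of $\{|x-y|\le2w/3\}$ convolved with $k+1$ centered uniform densities of half-width $w/(3k+3)$. Then $b=1$ near $y$, its support is $[y-w,y+w]$, and $|b^{(r)}|\le(4k/w)^r$ for $r\le k$. Define
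$$f(x)=-\omega^{-4}\big(b(x)\cos\omega(x-y)\big)''.$$
We have $f(y)=\omega^{-2}$, $\int f=\int xf=0$, and $|f^{(r)}|=O(\omega^{r-2})$ for $r\le2$. Also $p_i\ge c$ near $y$, so $|f|\le p_i/2$.

The first instance consists of the $p_j$ conditioned on $[0,1]$. The second uses $p_i+f$ in place of $p_i$. Both lie in a fixed class $\mathcal P(B,\gamma)$, and their densities at $y$ differ by at least $\omega^{-2}\asymp w^2/\lambda^2$. By Le Cam's two-point bound, it suffices to show that their action laws are $o(1)$ apart in total variation.

**Discarding late rounds.** Since $L\ge\log T$, we have $U_1(m)\ge\mu^*$ for all $m\le T$, except with probability $Te^{-4L}=o(1)$. On this event and $\mathcal E$, each suboptimal arm has $O(L)$ pulls. By (3), a suboptimal pull after round $L^7$ then requires one of $O(L)$ variables $U_j(n)$ to lie in $[\mu^*,\mu^*+O(L^{-3})]$. Each has density $O(L)$, so this has probability $O(1/L)$.

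We may therefore keep only the first $\min\{T,L^7\}$ actions. At a further cost $o(1)$, we drop the conditioning on $[0,1]$.

For $\mathcal S\subset\{1,\dots,\lfloor L^7\rfloor\}$, let $P_{\mathcal S}$ be the law under which $X_i(n)$ has density $p_i+f$ for $n\in\mathcal S$, and all other rewards are unperturbed. We still have $P_{\mathcal S}(\mathcal E^c)=O(L^{-90})$. Write $d(\mathcal S,\mathcal S')$ for the total variation distance between the action laws. We use three lemmas, proved below, in which $2\le n\le L^7$.

**Lemma 2.** *If $\theta_n\le y-3w$ and $n,n+1\notin\mathcal S$, then $d(\mathcal S,\mathcal S\cup\{n\})=O(L^{-30})$.*

**Lemma 3.** *There is a constant $A_0\ge6$ with the following property. Suppose $w\le1/A_0$, $\theta_n\ge y+A_0w$, and every element of $\mathcal S$ exceeds $n$. In regime (II), suppose also that $\min\{x_1(n),1\}\ge\max\{L^{-1/3},w^2\lambda^{A_0}\}$. Then $d(\mathcal S,\mathcal S\cup\{n\})=O(L^{-30})$.*

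**Lemma 4.** *In regime (I), if $w\le L^{-1/9}$ and $\mathcal S\subset\{n:|\theta_n-y|\le A_0w\}$, then $d(\emptyset,\mathcal S)=\tilde O(\sqrt{Lw^9})$.*

Start with every reward of arm $i$ perturbed, and remove $n=1$ at cost $\|f\|_1=o(1)$.

*Regime (III).* Take $w$ to be a constant so small that $y+A_0w\le\mu^*$. Lemma 3 removes every $n$ in increasing order, at total cost $O(L^{-23})$.

*Regime (I).* Take $w=L^{-1/9}\lambda^{-A_1}$ with $A_1$ large. Lemma 3 removes the $n$ with $\theta_n\ge y+A_0w$ in increasing order. Lemma 2 removes those with $\theta_n\le y-3w$ in decreasing order. Lemma 4 removes the rest at cost $o(1)$.

*Regime (II).* Put $x_*=\max\{L^{-2/7},c_1\sqrt{L/T}\}$ with $c_1$ small, and take $w^2=x_*\lambda^{-A_0}$. Lemma 3 removes all $n$ up to the last one, $n_*$, for which $x_1(n)\ge x_*$. There are two cases.

- If $x_*=c_1\sqrt{L/T}$, then on $\mathcal E$ pull $n_*+1$ occurs after round $T$, by Lemma 1(b).
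- If $x_*=L^{-2/7}$, note that $M_1>\mu^*$ on $\mathcal E$. By (3) and Lemma 1(a), at most $O(Lx_*)$ further rewards of arm $i$ are drawn. Their total Kullback–Leibler divergence is $O(Lx_*\int f^2)=O(Lx_*w^5)=o(1)$.

In each regime, the separation $w^2/\lambda^2$ gives the stated bound. ∎

### B.1 An oscillatory integral, and the proof of Lemma 2

Suppose $g$ is entire, and $|g(x+\mathrm iv)|\le Lg(x)$ for $x\in J$ and $|v|\le w$. We claim that
$$\Big|\int fg\Big|=O(L^{-30})\int_Jp_ig. \tag{7}$$
Cauchy's formula gives $\int_{|x-y|\le w}|g^{(r)}|\le r!\,w^{-r}L\int_Jg$. Integrating by parts $k+2$ times and using Leibniz's rule,
$$\Big|\int fg\Big|\le\omega^{-4-k}\int|(bg'')^{(k)}|\le\omega^{-4-k}\sum_{r=0}^k\binom kr\Big(\frac{4k}w\Big)^{k-r}\Big(\frac{2k}w\Big)^{r+2}L\int_Jg\le3^{-k}L\int_Jg .$$
This proves (7).

For Lemma 2, put $X=X_i(n)$. Fix the sum $a=X+X_i(n+1)$ and all other rewards, so that only the index $U_i(n)$ depends on $X$. Outside an event of probability $O(L^{-90})$ determined by earlier rewards, $\Theta_n<y-2w$. Then $U_i(n)>U_i(n-1)$ for all $X\in J$, so the running minima and the actions are constant over $X\in J$. Apply (7) to $g(X)=p_i(a-X)$, which (6) permits, and integrate over the fixed variables. ∎

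### B.2 Proof of Lemma 3

We partition the histories into half-lines, called *fibres*, along which $X=X_i(n)$ varies but the actions do not. We then apply (7) on each fibre.

**Margin coordinates.** At a round $s>K$, let $V_s$ be the largest index. Let the *margin* $D_s$ be its lead over the second largest. If the next run starts at round $s^+$, then $V_s=D_s+V_{s^+}$.

Let $t$ and $t'$ be the rounds of pulls $n$ and $n+1$ of arm $i$. Fix the actions up to $t'$ and the state at $t'$. Any positive numbers $(D_s)_{K<s<t'}$ then determine exactly one compatible history. Indeed, going backward, the pulled arm's index is $D_s$ plus the largest of the other indices. The change of variables from rewards to margins and final indices has constant Jacobian.

Put $\delta=V_t-V_{t'}$. Then
$$X=\vartheta-(n-1)\delta,\qquad\vartheta=U_i(n)-\sqrt{2L}\,\big(\sqrt n-\sqrt{n-1}\big), \tag{8}$$
and $\vartheta$ is fixed.

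If $t'=t+1$, then $\delta=D_t-D_{t'}$ with $D_{t'}$ fixed. On $\{\delta>0\}$ we use $\delta$ as a coordinate in place of $D_t$.

If $t'>t+1$, then $\delta$ is $D_t$ plus the first margins of the runs between $t$ and $t'$. We change coordinates within each such run. Let its margins be $e_0,\dots,e_{\ell-1}$. For $u=\lceil\log_2\ell\rceil,\dots,0$ in turn, subtract the largest multiple $a_u(1-s/2^u)_+$ that leaves the vector $(e_s)$ nonnegative. The remainder vanishes at $s=0$, so $e_0=\sum_ua_u$.

Now replace the nonzero coefficients and the nonzero entries of the remainder by arbitrary positive numbers. The greedy rule recovers these new numbers, because each step is stopped by the same zero as before. So, up to a null set, the positive orthant is a disjoint union of open simplicial cones, on each of which these numbers are free linear coordinates.

We also have
$$a_u\le\text{the largest fall of the index over the first }s\le\min\{\ell,2^{u+1}\}\text{ pulls of the run}. \tag{9}$$
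For the largest $u$ this follows from $a_u\le e_0$. For any other $u$, step $u+1$ left a zero at some $s<2^{u+1}$, and so $e_s\le\sum_{u'>u}a_{u'}\le e_0-a_u$.

**The density on a fibre.** In both cases, $\delta$ is a sum of $r\le t'-t$ free positive coordinates. A fibre is obtained by fixing their proportions and all other coordinates. Along it, each other reward $X_j(m)$ drawn before $t'$ is affine in $X$, with some slope $\beta_j(m)$. None of these rewards is perturbed. The density of $X$ on the fibre is therefore proportional to $p_i(X)g(X)$ on $(-\infty,\vartheta)$, where
$$g(X)=(\vartheta-X)^{r-1}\prod p_j(X_j(m)).$$
By (6), for real $X<\vartheta$,
$$|g(X+\mathrm iv)|\le g(X)e^{\Gamma v^2},\qquad\Gamma=\frac r{2(\vartheta-X)^2}+\frac1{2\sigma^2}\sum\beta_j(m)^2. \tag{10}$$

Consider an outcome in $\mathcal E$ with $X\in J$. Lemma 1(b) shows that $t'$ is finite. If $C(n)\ge10$ then $\vartheta\ge4$, and otherwise $\vartheta=\theta_n+\tilde O(L^{-1/2})$. Hence $\vartheta-X\ge A_0w/2$ throughout $J$. In regime (II), $\vartheta-X\ge c$ there. We show that $\Gamma\le\lambda/w^2$ on $J$ for the fibre through this outcome.

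The derivative $dV_s/d\delta$ has a constant value in $[0,1]$ for $s<t$. It then decreases from $1$ at $s=t$ to $0$ at $s=t'$. So $\psi_j(m)=dU_j(m)/d\delta$ lies in $[0,1]$ and has total variation at most $2$ in $m$. Moreover,
$$\beta_j(m)=-\frac{(m-1)\big(\psi_j(m)-\psi_j(m-1)\big)+\psi_j(m)}{n-1}. \tag{11}$$
An arm with count $O(n)$ thus contributes $O(1)$ to $\sum\beta^2$.

*Case 1: regimes (I) and (III), or regime (II) with $x_1(n)\ge1$.* Here $x_j(n)\ge c$ for all $j\ne i$. By Lemma 1(b), all counts are $O(n)$ and $r=O(\lambda)$. Hence $\Gamma=O(\lambda/(A_0w)^2+\lambda)$, with constants independent of $A_0$ and $w$. For large $A_0$ this is at most $\lambda/w^2$.

*Case 2: regime (II) with $x=x_1(n)<1$.* Now $n\asymp L$. The other suboptimal arms have counts $O(L)$, and arm $1$ has count $m_1\asymp L/x^2$. Between $t$ and $t'$ there are $O(\lambda)$ runs, each of length $O(\lambda x^{-3})$, so $r=O(\lambda^2)$. We bound the contribution of arm $1$ to $\sum\beta^2$ in three parts, using $(n-1)\delta\ge c$.

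- The terms $\psi_1(m)/(n-1)$ in (11) contribute $O(m_1/L^2)=O(1)$.
- At a pull that ends a run, the fall of the index is affine in $\delta$ and positive for every $\delta>0$. Its slope is therefore nonnegative and at most its value divided by $\delta$. Only $O(\lambda)$ such pulls have nonzero slope, and each has a fall of $O(1/m_1)$. They contribute $O(\lambda)$.
- Within one run, by (9) and Lemma 1(a), the remaining terms have Euclidean norm at most
$$\frac{m_1}{(n-1)\delta}\sum_ua_u2^{-u/2}\lesssim\sum_u\big(x2^{u/2}+\sqrt\lambda\big)=\tilde O(x^{-1/2}).$$

Thus $\Gamma=\tilde O(1/x)$, which is at most $\lambda/w^2$ for large $A_0$.

**Conclusion.** A fibre determines the actions up to $t'$ and the state at $t'$. Given that state, later actions have the same law under both hypotheses. Apply (7) on the fibres where $J\subset(-\infty,\vartheta)$ and $\Gamma\le\lambda/w^2$ on $J$, and integrate. All other outcomes with $f(X)\ne0$ lie in $\mathcal E^c$, and they contribute $O(L^{-90})$. ∎

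### B.3 Proof of Lemma 4

Let $\ell=\lceil\lambda^2\rceil$. We perturb the elements of $\mathcal S$ one residue class modulo $\ell+2$ at a time. For each $n$ in the current class, its *block* runs from pull $n-\ell$ of arm $i$ up to, but not including, pull $n+2$. These blocks are disjoint.

We construct fibres that determine a block's actions and its states at both ends. Reveal these fibres and all rewards outside the blocks. Given the past, the likelihood ratio of the fibre is $1+\xi_n$, where
$$\xi_n=\mathbb E[f(X)/p_i(X)\mid\text{fibre}],\qquad X=X_i(n).$$
We have $\mathbb E\xi_n=0$ and $|\xi_n|\le1/2$. The chain rule [3] therefore bounds the Kullback–Leibler divergence for the class by $\sum_n\mathbb E\xi_n^2$. Since $|\mathcal S|=O(Lw)$, Pinsker's inequality and the triangle inequality reduce the lemma to
$$|\xi_n|=\tilde O(w^4)\quad\text{on }\mathcal E. \tag{12}$$

**The fibres.** Fix the block's actions and final state. Use its margins as coordinates, with $t,t',\delta$ as before.

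- If $t'>t+1$, then $\delta$ is a sum of $r\ge2$ margins. Fix their proportions.
- If $t'=t+1$, put $r=1$, fix $\min\{D_t,D_{t+1}\}$, and let $\delta=D_t-D_{t+1}$ take either sign.

If all other margins were fixed, each $V_s$ with $s<t$ would equal a constant plus $\kappa\delta_+$, for one fixed $\kappa\in[0,1]$. We cancel this shift as follows. Let $s_0$ be the first round by which every arm has been pulled in the block. Let $R$ be the sum of the first margins of the $r'$ runs that start in $(s_0,t)$. Fix their proportions, the sum $R+\kappa\delta_+$, and all remaining margins.

Then $V_s$ is fixed for $s\le s_0$, and so is the initial state. If $r'=0$ or the block never ends, take the fibre to be a single point.

The density of $X$ on a fibre is proportional to $p_i(X)g(X)$. Here $g$ is $\delta^{r-1}R^{r'-1}|d\delta/dX|$ times the densities of the block's other rewards. The factor $|d\delta/dX|$ equals $1/(n-1)$ for $\delta>0$ and $1/n$ for $\delta<0$.

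**Proof of (12).** On $\mathcal E$, all counts in the block are $\asymp L$, and the block has $\tilde O(1)$ rounds. Until $s_0$, some arm keeps its initial index. By Lemma 1(c), all indices therefore stay within $O(\lambda/L)$ of their initial values until then. By round $t$ they have all fallen by at least $c\lambda^2/L$, by Lemma 1(a) and (c). The sum $R$ telescopes to an index at $s_0$ minus an index at $t$, so $R\gtrsim\lambda^2/L$.

As $X$ ranges over $[y-1,y+1]$, we have $\delta=O(1/L)$, so this bound on $R$ persists. Every other reward is $O(1)$-Lipschitz in $X$. The second bound in (6) also holds for $p_i+f$. Hence
$$g(X)=(\vartheta-X)_+^{r-1}\,g_0(X)\,(1+O(1/L)),$$
where $\log g_0$ is $1/\varepsilon$-Lipschitz and $1/\varepsilon$ is a fixed positive power of $\lambda$. The first factor is read as $1$ when $r=1$. The point $\vartheta$ is the value of $X$ at $\delta=0$, and it is within $O(w)$ of $y$.

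Use $\int f=0$ when $r=1$, and $|\vartheta-X|=O(w)$ on the support of $f$ when $r\ge2$. In both cases,
$$\Big|\int fg\Big|\lesssim(w/\varepsilon)\,\varepsilon^{r-1}\|f\|_1\,g_0(y).$$
The interval $[\vartheta-2\varepsilon,\vartheta-\varepsilon]$ gives $\int p_ig\gtrsim\varepsilon^rg_0(y)$. Since $\|f\|_1=O(w^3)$, this proves (12). ∎

## C Proof of Theorem 2 in regimes (I) and (III)

Both regimes follow from the next lemma, proved at the end of this appendix. Outputs are clipped, so its exceptional event contributes negligibly to the risk.

**Lemma 5.** *Fix $q\ge1$ and $\eta>0$. With probability $1-O(L^{-10})$, for all $\zeta_i+\eta\le z<z'\le3$,*
$$\Big|\int_z^{z'}(\hat G_q-G_q)\Big|=\tilde O\big(\sqrt{(z'-z)/L}\big).$$

**Regime (I).** With $G_1$ in place of $\hat G_1$, Procedure 1 returns $p_i(y)+O(h^2)$. By Lemma 5 and one integration by parts, the replacement costs $\tilde O(h^{-3}\sqrt{h/L})=\tilde O(L^{-2/9})$. ∎

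**Regime (III).** Let $\Lambda(s)=\mathbb Ee^{s(X_1(1)-z_0)}$ and $Y=\bar X_1(q)-z_0$. We have $G_q(z)-z+\mu^*=\mathbb E(\bar X_1(q)-z)_+$. So, with $G_q$ in place of $\hat G_q$, the quantity $\hat A(s)$ becomes
$$\mathbb E\big[(e^{sqY}-1-sqY)\,\mathbf 1\{Y>0\}\big],$$
which is within $1+sq$ of $\Lambda(s)^q$. Since $sq\le\lambda/4$, Lemma 5 bounds the cost of the replacement by $\tilde O(L^{-1/4})$. The true law is therefore feasible in step 3, and every feasible measure satisfies $|\tilde\Lambda^q-\Lambda^q|\le2\lambda$ on $[\Omega,2\Omega]$.

Since $p_1\le B$, we have $\mathbb E(X_1(1)-\mu^*)_+\ge1/(8B)=4\eta$. Hence $\mathbb P(X_1(1)>\mu^*+2\eta)\ge2\eta$, and $\Lambda(s)\ge2\eta e^{\eta s}$. The entire function $H=\tilde\Lambda-\Lambda$ thus satisfies
$$|H|\le2\lambda\Lambda^{1-q}\le e^{-\eta(q-2)\Omega}\ \text{ on }[\Omega,2\Omega],\qquad|H|\le2e^{6\Omega}\ \text{ on }\{|s|\le3\Omega\}.$$

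In this disc slit along $[\Omega,2\Omega]$, the slit has harmonic measure at least an absolute constant $c_0>0$ from every point of $\mathrm i[-\Omega,\Omega]$. The subharmonic function $\log|H|$ is bounded by the harmonic average of its boundary bounds (the two-constants theorem [15]). Taking $q=2+\lceil7/(c_0\eta)\rceil$ gives $|H(\mathrm it)|\le2e^{-\Omega}$ for $|t|\le\Omega$.

By Fourier inversion, the output is within $O(\Omega e^{-\Omega})$ of $\int\Omega\chi(\Omega(y-z))p_1(z)\,dz$. Since $y\in[\gamma,1-\gamma]$, we have $p_1(y+v)=p_1(y)+p_1'(y)v+O(v^2)$ for all real $v$. The last integral is therefore $p_1(y)+O(\Omega^{-2})$, and $\Omega\asymp\lambda$. ∎

### C.1 Proof of Lemma 5

**A renewal estimate.** Consider a walk with steps $a-X_j(m)$, where $a=O(1)$ and the drift is $d\asymp1$. Let $\tau(b)$ be its first passage time above $b$. We claim that
$$\mathbb E\tau(b')-\mathbb E\tau(b)=(b'-b)/d+O(e^{-cb}),\qquad0\le b\le b'. \tag{13}$$
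By Wald's identity, it suffices to compare the expected overshoots over $b$ of two walks started at $0$ and $b-b'$. We couple them, in the spirit of [13].

Advance the lower walk until the two are within $O(1)$ of each other. The density $p_j$ has total variation at most $3B$ on $\mathbb R$. So a pair of steps can be coupled to differ by any prescribed amount of size at most $1/(3B)$, with probability at least $1/2$. A bounded number of such steps closes the gap with probability at least $c$. On failure, repeat.

Each attempt raises the joint running maximum by $O(1)$. The walks therefore meet before passing $b$, except with probability $O(e^{-cb})$. Overshoots are bounded, and (13) follows.

**The conditional mean.** For the relevant $n$, every $x_l=x_l(n)$ is $\asymp1$. On $\mathcal E$, all counts are $\asymp L$, the pulls occur before $T$, and each $Z_l(n)$ is $O(\lambda)$. Let $W(n)$ be the right side of (2) with the true means, truncated at $\lambda^3$. On $\mathcal E$ it differs from (2) by $\tilde O(L^{-1/2})$.

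Let $\ell=\lceil\lambda^2\rceil$, and let $\mathcal H$ be the history before pull $n-\ell$ of arm $i$. We claim that, for typical $\mathcal H$,
$$\mathbb E[W(n)\mid\mathcal H]=G_q(\theta_n)+\tilde O(L^{-1/2}). \tag{14}$$

By (1) and Lemma 1(a), on $\mathcal E$, a pull of arm $l$ with reward $X$ in the next $\lambda^4$ rounds lowers its index by
$$\frac{x_l^2}{2L}\Big(\mu_l+\frac{x_l}2-X\Big)+\tilde O(L^{-3/2}).$$
These rounds include pull $n+q+1$ of arm $i$. Define a *linear model* by dropping the error terms, while keeping the initial indices and the rewards. It produces the same actions in these rounds unless two of its index values, from different arms and not both initial, are within $\tilde O(L^{-3/2})$. The densities are bounded, so this has probability $\tilde O(L^{-1/2})$.

It remains to compute in the linear model. There the $Z$'s have uniformly exponential tails given the rewards of arm $i$, so the truncation is negligible. Let $I(n)$ be the fall of arm $i$'s running minimum at pull $n$, in units of $x_i^2/(2L)$.

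The initial indices differ by $O(\lambda/L)$. Except with probability $e^{-c\lambda^2}$, arm $i$ falls by $c\lambda^2/L$ before pull $n$. On that event, (3) and (13) give
$$\mathbb E[Z_j(n)\mid\text{rewards of arm }i]=\frac{2x_i^2}{x_j^3}\,I(n)+O(e^{-c\lambda^2}),$$
and likewise for $Z_k(n+q)$. By (3), these two counts are independent given the rewards of arm $i$.

If $I(n)>0$, the walk is at its running minimum after pull $n$. By (5),
$$\mathbb E[I(n)I(n+q)]=\mathbb E[I(n)]\,G_q(\theta_n),\qquad\mathbb EI(n)=G_{\ell+1}(\theta_n)=x_i/2+O(e^{-c\lambda^2}).$$
Hence $\mathbb E[Z_j(n)Z_k(n+q)]=2x_i^5x_j^{-3}x_k^{-3}G_q(\theta_n)+O(e^{-c\lambda^2})$. Since $x_i=C(n)$, this proves (14).

**Concentration.** Within each residue class modulo $\ell+q+1$, the variables $W(n)-\mathbb E[W(n)\mid\mathcal H]$ are martingale differences bounded by $\lambda^3$. In the integral they carry the deterministic weights $\theta_{n-1}-\theta_n\asymp1/L$. By Azuma's inequality and a union bound, with probability $1-O(L^{-10})$, every weighted sum over $N$ consecutive values of $n$ is $\tilde O(\sqrt N/L)$.

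Finally, $G_q$ is $1$-Lipschitz and $\hat\theta_n-\theta_n=\tilde O(L^{-1/2})$. The two partial steps at the ends of $[z,z']$ contribute $\tilde O(\min\{z'-z,1/L\})$. The lemma follows. ∎

## D Proof of Theorem 2 in regime (II)

On $\mathcal E$, each $n\in\mathcal N$ has $n\asymp L$ and $C(m)=(1+o(1))\hat x_1(n)$. So $m\asymp L/h^4$ and $t_0\ll m\le(\tfrac12+o(1))T$. The same holds for every $n$ in the range of step 2, and all the pulls we need occur between $t_0$ and $T$.

The event $n\in\mathcal N$ is determined by the history $\mathcal H$ before pull $n$. We claim that, for typical $\mathcal H$ with $n\in\mathcal N$,
$$\mathbb P\big(|\hat X(n)-y|\le h\ \big|\ \mathcal H\big)=2h\,p_i(y)+O(h^3). \tag{15}$$

Assume (15) for now. When a run of arm $i$ begins, (3) shows that its index is at its running minimum and exceeds the index of arm $1$ by $O(1/m)$. By Lemma 1(a), the run has length $O(\lambda)$. There are $\asymp Lh^2$ values of $n$ in the range of step 2, so $|\mathcal N|\gtrsim Lh^2/\lambda$ on $\mathcal E$.

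Center the indicators in (15), and sum over those $n\in\mathcal N$ with typical histories. This is a martingale sum with second moment $O(Lh^3)$. Since $h\ge L^{-1/7}$, the expected error is
$$O(h^2)+O\big(\lambda(Lh^3)^{-1/2}\big)=O(\lambda h^2),$$
as required.

**Proof of (15).** Condition on $\mathcal H$ and define
$$Y_s=\frac nm\sum_{v=1}^s\Big(\mu^*+\frac{C(m)}2-X_1(m+v)\Big),\qquad R_s=\max_{0\le v\le s}Y_v.$$
The steps have mean $\beta=nC(m)/(2m)\asymp h^6$ and range $O(h^4)$. For $s=O(h^{-6})$, identity (4) gives, on $\mathcal E$,
$$n\big(U_1(m)-U_1(m+s)\big)=Y_s+\tilde O\big(L^{-1/2}+(Lh^2)^{-1}\big)=Y_s+O(h^3).$$
Pull $n$ lowers the running minimum of arm $i$ by $(\Theta_n-X_i(n))_+/n$. By (3), and since $n/m=O(h^4)$, the event $Z_1(n)\le s$ is therefore sandwiched on $\mathcal E$ between two events of the form
$$(\Theta_n-X_i(n))_+\le R_s\pm O(h^3).$$

Put $z=\Theta_n-y$, so that $\gamma/2\le z=O(1)$. The event in (15) is $s_1<Z_1(n)\le s_2$, for integers with
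$$\beta s_1=z-h+O(h^3),\qquad\beta s_2=z+h+O(h^3).$$
On $\mathcal E$ we have $R_{s_1}\ge c$, so the positive part can be dropped. Let $F$ be the distribution function of $\Theta_n-X_i(n)$. It is Lipschitz, and $X_i(n)$ is independent of the walk. The probability in (15) thus equals
$$\mathbb E\big[F(R_{s_2})-F(R_{s_1})\big]+O(h^3).$$

Since $y\in[\gamma,1-\gamma]$, for every real $v$,
$$F(z+v)=F(z)+p_i(y)v-\tfrac12p_i'(y)v^2+O(|v|^3).$$
For $s\in\{s_1,s_2\}$, Hoeffding's inequality shows that $Y_s-\beta s$ is sub-Gaussian with scale $O(h)$. Time reversal and the exponential maximal inequality give $\mathbb P(R_s-Y_s>v)\le e^{-cv/h^2}$. We treat the three terms of the expansion in turn.

- *Linear term.* By (5), $\mathbb ER_{s_2}-\mathbb ER_{s_1}=\beta(s_2-s_1)+O(e^{-c/h^2})=2h+O(h^3)$.
- *Quadratic term.* We have $\mathbb E(R_s-z)^2=\mathbb E(Y_s-z)^2+O(h^3)=h^2+s\operatorname{Var}(Y_1)+O(h^3)$. The values at $s_1$ and $s_2$ differ by $O(h^{-5}h^8)+O(h^3)=O(h^3)$.
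- *Remainder.* We have $\mathbb E|R_s-z|^3=O(h^3)$.

This proves (15) and completes the proof of Theorem 2. ∎
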